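\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}

\title{\emph{Scatter}: Tight Bounds on the Number of Secret Peers\\ Needed to Replace a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
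In a peer-to-peer protocol each user observes only its own messages, which allows better accuracy than Local Differential Privacy (LDP). On a fixed sparse graph, the worst-case gain disappears once a constant fraction of the users collude. Random graphs restore it, but known protocols use logarithmically many peers and allow privacy to fail with some probability. We determine how many peers are needed when no failure is allowed. In our model any two users may open a link that third parties cannot observe, and the coalition is honest-but-curious, fixed in advance, and contains at most a constant fraction $\beta$ of the $n$ users. For $\beta<1/2$, we show that every $\eps$-differentially private circuit on $b$-bit inputs can be run without a curator, with the same output distribution and pure $(\eps+\eta)$-privacy for every honest user. Each user has $O(b+\log(1/\eta))$ peers in expectation, regardless of $n$. For scalar averaging, a light protocol reaches the curator's error up to a constant for every $\beta<1$. We prove matching lower bounds for all interactive protocols. For $\eps\le1$ and $n\eps^2$ large enough, the curator's error requires $\Theta(\log(2/\eps))$ peers for bits and $\Theta(\log n)$ for real numbers. In dimension $D\le n$, with $\beta<1/2$ and fixed R\'enyi privacy parameters $\alpha\ge2$ and $\eps\le1$, matching the Gaussian mechanism requires $\Theta(D\log(2n/D))$ peers.
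\end{abstract}

\section{Introduction}

A trusted curator can release the mean of $n$ bounded values under $\eps$-differential privacy with squared error of order $1/(n\eps)^2$. Under LDP, where all messages are public, the error is $n$ times larger \cite{bno}. Network differential privacy \cite{cb} lies between the two: it constrains only what participants actually see. With \emph{Muffliato}, Cyffers, Even, Bellet and Massouli\'e \cite{muffliato} argued that this relaxation lets users approach the curator's accuracy while each talks to few others. They also proposed drawing the graph at random and keeping it secret, as a further source of privacy.

Their comparison with the curator concerns the privacy loss averaged over users. A user adjacent to an attacker keeps only its LDP guarantee. On their secret Erd\H{o}s--R\'enyi graphs, a coalition of $\beta n$ users is adjacent to almost everyone \cite[Appendix G]{muffliato}. For fixed graphs the obstacle applies to every protocol. A user with at most $\beta n$ neighbors can be surrounded, so its messages must be locally private \cite{bno}.

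A random graph seems only to make the obstacle less likely. A user with $d$ random peers is surrounded with probability about $\beta^d$, and existing protocols treat this event as a failure \cite{bell,gopa}. Pure and R\'enyi differential privacy do not allow an input to be exposed, however rarely. This leaves the question of what secrecy of the graph is worth: how many peers does a user need in order to get the curator's accuracy, with a worst-case guarantee, against a large coalition?

Our starting point is that being surrounded is harmless if the coalition cannot tell that it has happened. Let a user split a $b$-bit input into a \emph{random number} of additive shares. A coalition that misses a share reconstructs a uniform string, which equals the input with probability $2^{-b}$. Suppose that, whatever the coalition sees of the graph, the conditional probability that it holds every share is far below $2^{-b}$. Then a correct reconstruction is much more likely to be a coincidence, and carries almost no evidence. We show that $O(b)$ peers are enough to arrange this. We also show that no protocol does better: a user can contribute only a constant number of bits per peer.

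\subsection{Contributions and outline of the paper}

All results are in the model of Section~\ref{sec:setting}. Any two users may communicate, and a link is visible only to its endpoints. The coalition is static, honest-but-curious, computationally unbounded, and of size at most $\beta n$ for a constant $\beta$. Peers are counted in expectation.

\emph{\textbf{(i)}} For $\beta<1/2$, we remove the curator from any differentially private circuit on $b$-bit inputs. The output distribution is unchanged, the privacy loss grows by $\eta$, and each user has $O(b+\log(1/\eta))$ peers (Theorem~\ref{thm:general}).

\emph{\textbf{(ii)}} For every $\beta<1$, we give a purely private averaging protocol made of one round of private messages and one public sum. Its error is the curator's, up to a factor close to $1/(1-\beta)$. For bits and constant $\eps$, each user sends a constant number of messages in expectation (Theorem~\ref{thm:sum}).

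\emph{\textbf{(iii)}} We prove two limits on all protocols satisfying pure privacy or R\'enyi privacy of order at least $2$, including those with time-varying or data-dependent graphs (Theorems~\ref{thm:info} and~\ref{thm:tv}). They show that both terms $b$ and $\log(1/\eta)$ are necessary. Under pure privacy, our coefficient of $b$ is optimal up to a factor arbitrarily close to $2$.

\emph{\textbf{(iv)}} For $\beta<1/2$, we determine the trade-off between error and number of peers for vector averaging, and hence for the simplest quadratic optimization problem, in dimension up to $n\eps$ (Theorem~\ref{thm:vector}). Table~\ref{table} lists the number of peers needed to match the curator.

\begin{table}[t]
\centering
\caption{Expected number of secret peers that is necessary and sufficient for the stated error per coordinate, up to constants. The first three rows assume $\eps\le1$ and $n\eps^2$ large enough (Theorem~\ref{thm:scalar}). The last assumes fixed $2\le\alpha<\infty$ and $\eps\le1$ (Corollary~\ref{cor:rdp}).}
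\label{table}
\vspace{4pt}
\begin{tabular}{lcccc}
\toprule
\textbf{Data} & Privacy & Colluders & Error & Peers\\
\midrule
Bits & pure & $\beta<1$ & $1/(n\eps)^2$ & $\log(2/\eps)$\\
$k+1$ levels, $k\le n$ & pure & $\beta<1$ & $1/(n\eps)^2$ & $\log(2k/\eps)$\\
$[0,1]$ & pure & $\beta<1$ & $1/(n\eps)^2$ & $\log n$\\
$[0,1]^D$, $D\le n$ & R\'enyi & $\beta<1/2$ & $D/n^2$ & $D\log(2n/D)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\emph{Privacy amplification through decentralization.} Our privacy notion is that of \cite{cb,muffliato}. Later work gave reconstruction attacks on gossip \cite{attacks} and accurate accounting for linear Gaussian protocols with known gossip matrices \cite{mf,koskela}. These papers analyze particular families of algorithms, and we use none of their privacy bounds. In the trust graph model \cite{trust}, each user is protected against everyone outside a known set of friends, and possibly a bounded number of those friends. Our users trust no one in particular.

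\emph{Aggregation with few messages.} The closest lower bound is due to Beimel, Nissim and Omri \cite{bno}. They turn any summation protocol that resists $t$ colluders, has a fixed communication pattern and sends at most $n(t+1)/4$ messages into an LDP protocol for $n/2$ users. Theorem~\ref{thm:sum} shows that a secret pattern reduces the order $n^2$ messages needed for $t=\beta n$ to order $n$. The closest upper bounds are \textsc{Gopa} \cite{gopa}, which exchanges cancelling noise with logarithmically many random peers, and secure aggregation on random graphs \cite{bell}. Both have a failure probability. Pure privacy with near-central error is known when a shuffler or aggregator is trusted \cite{pureshuffle,cheuyan}. We borrow input splitting from \cite{ikos} and the division of discrete Laplace noise among users from \cite{goryczka,balle}.

\emph{Secure computation on sparse graphs.} Expanders retain a large component after many deletions \cite{alonchung}. Almost-everywhere secure computation \cite{garay} runs on sparse networks by giving up some honest users. Protocols with polylogarithmic communication locality \cite{bgt}, including those in the hidden graph model \cite{hidden}, protect everyone except with negligible probability, under cryptographic assumptions. Our computation phase is a standard combination of an expander with the protocol of \cite{bgw}. What we add is the input phase, which gives a pure guarantee to every user, including those cut off from the large component.

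\emph{Lower bound techniques.} The use of analytic continuation to undo random erasures comes from population recovery \cite{moitra,psw}. The passage from information constraints to estimation error follows the Fisher information approach of \cite{bho}. To our knowledge, Theorems~\ref{thm:info} and~\ref{thm:tv}, which derive such constraints from the number of peers, are new.

\section{Setting and Network Differential Privacy with Colluders}
\label{sec:setting}

\subsection{Peer-to-Peer Protocols}

Each user $u$ in a set $\cV$ of size $n\ge2$ holds an input $x_u\in\cX$. A protocol runs for finitely many synchronous rounds. In each round, a user sends finite strings to any users it chooses. Recipients and contents may depend on its input, its private coins, the messages it has received, and a discrete public random variable. Private coins are independent across users. The \emph{transcript} $\Pi$ consists of the public coins and all messages, with their senders, recipients and rounds. The output is a function of $\Pi$.

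\begin{definition}[Degree]
The peers of $u$ are the other users to whom it sends, or from whom it receives, at least one message. A protocol has degree at most $d$ if, on every input, every user has at most $d$ peers in expectation. We always take $d\ge1$.
\end{definition}

For inputs in $[0,1]^D$ with mean $\bar x$, we measure an output $\hat x$ by
\[
\Err=\sup_x\frac1D\,\E\|\hat x-\bar x\|^2 .
\]
We write $\cX_k=\{0,1/k,\dots,1\}$.

\subsection{Network Differential Privacy}

For $1<\alpha<\infty$, the R\'enyi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\E_Q[(dP/dQ)^\alpha]$. For $\alpha=\infty$ it is the essential supremum of $\ln(dP/dQ)$. It is nondecreasing in $\alpha$, additive over independent pairs, and does not increase under post-processing \cite{mironov}. A mechanism $\cM$ is $(\alpha,\eps)$-RDP if $D_\alpha(\cM(x)\|\cM(x'))\le\eps$ whenever $x$ and $x'$ differ at one user. The case $\alpha=\infty$ is pure differential privacy.

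The \emph{view} $\cO_C$ of a coalition $C\subseteq\cV$ consists of its members' inputs and coins, the messages they send or receive, the public coins and the output. It does not record whether two users outside $C$ have communicated.

\begin{definition}[Network DP with colluders \cite{cb,muffliato}]
A protocol is $(\alpha,\eps,\beta)$-private if
\[
D_\alpha\big(\cO_C(x)\,\|\,\cO_C(x')\big)\le\eps
\]
for all $C$ with $|C|\le\beta n$, all $u\notin C$ and all $x,x'$ that differ only at $u$.
\end{definition}

Throughout, $0<\beta<1$. The output of such a protocol is $(\alpha,\eps)$-RDP, so it cannot be more accurate than the best curator.

\section{Privacy Amplification by Secret Peers}

Our protocols use two graphs. The \emph{backbone} is a public connected graph of constant degree. It is chosen so that, for a given $\gamma<1-\beta$, deleting any $\beta n$ users leaves a connected set of at least $\gamma n$ users (Lemma~\ref{lem:backbone}). We call this set the \emph{core}. The honest users do not know which set it is.

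On the backbone we compute \emph{masked sums} in a finite abelian group. The endpoints of each edge share a uniform mask, which one adds to its value and the other subtracts. The masked values are then added up in public. Only the total of the core's values is revealed to those outside it (Lemma~\ref{lem:mask}).

The backbone gives no protection to a user whose neighbors all collude. Inputs therefore reach the core through a second, secret graph.

\begin{definition}[\emph{Scatter}]
Given an integer $m\ge1$ and $\rho\in(0,1)$, a user runs $\textsc{Scatter}(m,\rho)$ by privately drawing $K$ with $\P(K=m+i)=(1-\rho)\rho^i$ for $i\ge0$, and then $K$ independent uniform recipients in $\cV$. It sends one value to each, with no index attached. Values for the same recipient are added together.
\end{definition}

\subsection{General Privacy Analysis}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$x_u\in\{0,1\}^b$ for $u\in\cV$, mechanism $\cM$, backbone, parameters $m,\rho$}
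\For{all users $u$ in parallel}{
run $\textsc{Scatter}(m,\rho)$, sending $K$ uniform strings conditioned to have XOR $x_u$\;}
Each user $w$ sets $h_{w,u}$ to the XOR of the strings received from $u$ (zero if none)\;
Evaluate $\cM\big((\bigoplus_wh_{w,u})_{u\in\cV}\big)$ on the backbone, as in Lemma~\ref{lem:mpc}\;
\caption{\textsc{Scatter} for a general mechanism}
\label{alg:general}
\end{algorithm}

\begin{theorem}[Removing the curator]\label{thm:general}
Let $\beta<1/2$, $\zeta>0$, $\eta\in(0,1]$ and $\alpha\in(1,\infty]$. Let $\cM$ be an $(\alpha,\eps)$-RDP mechanism on $(\{0,1\}^b)^n$, computed by a Boolean circuit with random bits. For suitable parameters, Algorithm~\ref{alg:general} is $(\alpha,\eps+\eta,\beta)$-private, its output has exactly the law of $\cM(x)$, and its degree is at most
\[
(2+\zeta)\,\frac{b+\log_2(1/\eta)}{\log_2(1/\beta)}+c(\beta,\zeta).
\]
Its total communication is polynomial in $n$, $b$ and the size of the circuit.
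\end{theorem}

The proof is in Appendix~\ref{app:general}. The geometric tail of $K$ is what makes it work. If $K$ were fixed, a coalition holding $K$ shares would know that it held them all. With this tail, observing many shares suggests that $K$ is large, and so that more shares were missed.

\subsection{Private Gossip Averaging}

For averaging we need neither an honest majority nor general secure computation. Uniform shares in a group large enough to hold the sum would require about $\log n$ peers. Algorithm~\ref{alg:sum} instead scatters integers whose scale does not depend on $n$.

Let $\mathrm{DLap}(\sigma)$ be the law on $\mathbb Z$ proportional to $e^{-|z|/\sigma}$. Let $\mathrm{NB}(r,p)$ be the law with generating function $((1-p)/(1-pz))^r$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$x_u\in\cX_k$ for $u\in\cV$, backbone with parameter $\gamma$, privacy parameters $\eps,\eta$}
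$m\leftarrow\lceil\frac4\gamma\ln(1+5k/\eta^2)\rceil$; all messages are reduced modulo $q=3nk+1$\;
\For{all users $u$ in parallel}{
run $\textsc{Scatter}(m,1/2)$, sending $K$ independent $\mathrm{DLap}(k/\eta)$ values\;
$\nu_u\leftarrow$ difference of two independent $\mathrm{NB}(1/(\gamma n),e^{-\eps/k})$ variables\;
$a_u\leftarrow kx_u+\nu_u-(\text{sum of values sent})+(\text{sum of values received})$\;}
Compute the masked sum of the $a_u$ modulo $q$, and represent it in $[-nk,2nk]$\;
Output this integer divided by $nk$, clipped to $[0,1]$\;
\caption{\textsc{Scatter} for averaging}
\label{alg:sum}
\end{algorithm}

\begin{theorem}[Privacy and utility of Algorithm~\ref{alg:sum}]\label{thm:sum}
Let $0<\gamma<1-\beta$, $\eps>0$ and $\eta\in(0,1]$. Algorithm~\ref{alg:sum} is $(\infty,\eps+2\eta,\beta)$-private. It has
\[
\Err\le\frac{2}{\gamma n^2\eps^2}
\qquad\text{and degree at most}\qquad
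\frac8\gamma\ln\Big(1+\frac{5k}{\eta^2}\Big)+c(\beta,\gamma).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sum}. For comparison, a curator using the Laplace mechanism has error $2/(n\eps)^2$. Scattered values and masks can be sent in the same round, and the proof treats everything sent afterwards as public. The sum can thus be computed by gossip on the backbone. If a spanning tree is used instead, the protocol takes $O(\log n)$ rounds, and each link carries $O(1)$ messages of $O(\log(nk))$ bits.

\section{Limits of Peer-to-Peer Amplification}

\subsection{General Lower Bounds}

Network DP is meant to allow a full transcript that is far more informative than any coalition's view. The next two theorems, proved in Appendix~\ref{app:lower}, bound how much more. They place no limit on the number of rounds or the length of messages. Mutual information is in nats, and $\alpha/(\alpha-1)=1$ when $\alpha=\infty$.

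\begin{theorem}[Information per peer]\label{thm:info}
Consider an $(\alpha,\eps,\beta)$-private protocol of degree at most $d$, with $\alpha\in[2,\infty]$. If the inputs are independent random elements of a finite set $\cX$, then for every user $u$ and every $0<\zeta<\beta$,
\[
I(x_u;\Pi)\le\frac{\alpha}{\alpha-1}\,d\ln\frac1{\beta-\zeta}+\frac{d\ln|\cX|}{\zeta n}+\eps+2 .
\]
\end{theorem}

\begin{cor}\label{cor:two}
Fix $b\ge1$ and $\eps\le1$. Any sequence of $(\infty,\eps,\beta)$-private protocols that average inputs in $\cX_{2^b-1}$ with $\Err=o(1/n)$ has degree at least $(b-5)/\log_2(1/\beta)$ for large $n$.
\end{cor}

The coefficient of $b$ in Theorem~\ref{thm:general} is therefore optimal within a factor $2+\zeta$.

The dependence on $\eps$ needs a different argument. It is tempting to say that a user surrounded with probability $\beta^d$ must leak about $\beta^d$. This does not follow directly, since a protocol could make incomplete views point away from the input, and so cancel the evidence in complete ones. We show that such cancellation is limited.

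\begin{theorem}[High-privacy regime]\label{thm:tv}
Consider an $(\alpha,\eps,\beta)$-private protocol of degree at most $d$, with $\alpha\in(1,\infty]$ and $e^{-\beta n/3}\le\eps<1$. If $x,x'$ differ at one user, then
\[
\TV\big(\Pi(x),\Pi(x')\big)\le c(\beta)\,\frac{d}{\ln(1/\eps)} .
\]
\end{theorem}

\subsection{Optimal Degree for Averaging}

\begin{theorem}\label{thm:scalar}
Fix $\beta$ and $A\ge21/(1-\beta)$. Let $1\le k\le n$, $\eps\le1$ and $n\eps^2\ge c(\beta,A)$. The least degree of an $(\infty,\eps,\beta)$-private averaging protocol with $\Err\le A/(n\eps)^2$ is $\Theta(\ln(2k/\eps))$ for inputs in $\cX_k$, and $\Theta(\ln n)$ for inputs in $[0,1]$. The implied constants depend only on $\beta$ and $A$.
\end{theorem}

See Appendix~\ref{app:rates} for the proof. Under pure privacy, a logarithmic degree is thus needed for real inputs because of the precision each user must contribute. Counting needs only a constant degree when $\eps$ is constant.

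\section{Private Decentralized Optimization}

Suppose that the users minimize $\phi=\frac1n\sum_u\phi_u$, where each $\phi_u$ is described by $b$ bits. For $\beta<1/2$, Theorem~\ref{thm:general} applies to any centrally private optimizer implemented as a circuit. It needs $O(b+\log(1/\eta))$ peers, whatever the losses and the number of iterations.

Some dependence on the size of the data is unavoidable, even with condition number one. For $\phi_u(\theta)=\frac1D\|\theta-x_u\|^2$ with $x_u\in[0,1]^D$, the worst-case excess risk equals $\Err$. Let $\psi(s)=1/(e^s-1)$. This function is of order $1/s$ for $s\le1$ and of order $e^{-s}$ for $s\ge1$.

\begin{theorem}[Error as a function of the degree]\label{thm:vector}
There is $c=c(\beta)$ such that the following holds for inputs in $[0,1]^D$, $D\le n$, $\eps\le1$ and $1\le d\le\beta n/4$.
\begin{enumerate}
\item[(a)] For $\alpha\in[2,\infty]$, every $(\alpha,\eps,\beta)$-private protocol of degree at most $d$ has $\Err\ge\frac1{cn}\psi(cd/D)$.
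\item[(b)] Suppose also that $\beta<1/2$, $D\le n\eps$ and $d\ge c\ln(2/\eps)$. The infimum $\Err^\star$ of the error over $(\infty,\eps,\beta)$-private protocols of degree at most $d$ satisfies
\[
\frac1c\Big(\frac{D^2}{n^2\eps^2}+\frac1n\psi\Big(\frac{cd}D\Big)\Big)\le\Err^\star\le c\Big(\frac{D^2}{n^2\eps^2}+\frac1n\psi\Big(\frac d{cD}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

The first term in (b) is the curator's error. The second is the cost of compressing each input to $\Theta(d)$ bits. Under R\'enyi DP with fixed parameters, a curator using the Gaussian mechanism has error of order $D/n^2$, and we obtain the following.

\begin{cor}\label{cor:rdp}
Fix $\beta<1/2$, $\alpha\in[2,\infty)$, $\eps\in(0,1]$ and a sufficiently large constant $A$. For $D\le n$, the least degree of an $(\alpha,\eps,\beta)$-private protocol with $\Err\le AD/n^2$ on $[0,1]^D$ is $\Theta(D\ln(2n/D))$.
\end{cor}

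Both results are proved in Appendix~\ref{app:rates}. When $D$ is proportional to $n$, a linear degree is necessary, however the graph is randomized.

\begin{remark}[Approximate privacy]
The growth with $D$ is specific to pure and R\'enyi privacy. In Algorithm~\ref{alg:general}, some share reaches the core except with probability $(1-\gamma)^m$. The input phase is thus $(0,\delta)$-differentially private with $O(\log(1/\delta))$ peers, for every $b$.
\end{remark}

\section{Conclusion}

Against a constant fraction of colluders, and under pure privacy, each secret peer lets a user contribute a constant number of bits. With an honest majority, those bits can be processed as if by a trusted curator. For scalar averaging, any constant fraction of honest users is enough.

Our protocols rely on unobservable links and on users following the protocol to its end. We have not treated dropouts, malicious behavior or adaptive corruption. Algorithm~\ref{alg:general} uses few links but may send a lot of data over them. It also remains to close the factor $2$ between Theorem~\ref{thm:general} and Corollary~\ref{cor:two}.

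\appendix

\section{Preliminary Lemmas and Notations}

The four lemmas of this section are standard in substance.

\begin{lemma}[Backbone]\label{lem:backbone}
Let $0<\gamma<1-\beta$. For every $n$ there is a graph on $\cV$ of maximum degree at most $g(\beta,\gamma)$, with a spanning tree of depth $O(\log n)$, in which deleting at most $\beta n$ vertices always leaves a component of size at least $\gamma n$.
\end{lemma}

\begin{proof}
Let $a=\min\{1-\beta-\gamma,(1-\beta)/3\}$. Take $r=\lceil2/a^2\rceil$ independent uniform permutations of $\cV$, and join each vertex to its images. Two given disjoint sets of size at least $an$ have no edge between them with probability at most $(1-a)^{ran}\le e^{-2n}$. There are at most $4^n$ such pairs, so for some choice of permutations every pair is joined. Add a balanced binary spanning tree. The degree is at most $2r+3$.

Now delete at most $\beta n$ vertices. If the largest component had size in $[an,\gamma n)$, it and the remaining vertices would form an unjoined pair. If all components were smaller than $an$, a union of them would have size in $[an,2an)$, and would again form an unjoined pair with the rest.
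\end{proof}

Given a coalition $C$, the core $S$ is such a component of the backbone with $C$ deleted. We call the users of $\cV\setminus S$ \emph{outsiders}. They include $C$ and possibly some honest users.

\begin{lemma}[Masked sums]\label{lem:mask}
In a masked sum of $(a_w)_{w\in\cV}$, consider all the masked values together with the masks on edges that touch an outsider. Their joint law depends only on $(a_w)_{w\notin S}$ and $\sum_{w\in S}a_w$.
\end{lemma}

\begin{proof}
Condition on the masks of edges that touch an outsider. Since $S$ is connected, the map from the other masks to their net contributions is a homomorphism onto the zero-sum vectors indexed by $S$. The masked values in $S$ are therefore uniform subject to their sum. That sum is determined by $\sum_{w\in S}a_w$ and the conditioned masks.
\end{proof}

We use the following theorem of \cite{bgw}, proved in full in \cite{al}. For any Boolean circuit whose inputs are held by $n$ users connected by private channels, there is a protocol that gives all users the output, with a fixed communication pattern and polynomial communication. For any set of fewer than $n/2$ honest-but-curious users, the law of their view depends only on their inputs and the output.

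\begin{lemma}[Computing on the backbone]\label{lem:mpc}
If $\gamma>1/2$, any Boolean circuit with random bits can be evaluated using only backbone edges and polynomial communication. Conditionally on all inputs and the output, the law of the outsiders' view depends only on their inputs and the output.
\end{lemma}

\begin{proof}
Take the random bits to be the XOR of uniform strings supplied by all users. This XOR is independent of the outsiders' strings. Run the protocol of \cite{bgw} on the resulting deterministic circuit. To send a message $z$ from $v$ to $w$, compute a masked sum in which $v$ contributes $z$, $w$ contributes a fresh uniform pad, and everyone else contributes zero. User $w$ subtracts its pad from the total.

If $w\in S$, the sum of the core's contributions is uniform and independent of the messages. If $w\notin S$, it is $z$ or $0$, and $z$ belongs to the outsiders' view in the original protocol. By Lemma~\ref{lem:mask}, their new view can be sampled from their original one. Finally, there are fewer than $n/2$ outsiders.
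\end{proof}

Let $\tau_u$ be the part of $\Pi$ consisting of the public coins and the messages sent or received by $u$. Write $N(\tau)$ for the set of peers appearing in such a local transcript. Let $\tau|_C$ be obtained from $\tau$ by deleting the messages exchanged with users outside $C$. For $u\notin C$, the view of $C$ determines $\tau_u|_C$.

\begin{lemma}[Product structure]\label{lem:product}
Suppose that the inputs are independent. They are then independent given $\Pi$, and the conditional law of $x_u$ depends only on $\tau_u$. In particular, $I(x_u;\Pi)\le I(x_u;\tau_u\mid x_{-u})$ and
\begin{equation}\label{eq:mmse}
\Err\ge\frac1{n^2}\sum_uv_u,\qquad v_u=\frac1D\E\big\|x_u-\E[x_u\mid\Pi]\big\|^2 .
\end{equation}
Also, if $x,x'$ differ only at $u$, then $\TV(\Pi(x),\Pi(x'))=\TV(\tau_u(x),\tau_u(x'))$.
\end{lemma}

\begin{proof}
Let $f_u(\tau_u,x_u)$ be the probability, over the private coins of $u$, that it sends exactly the outgoing messages of $\tau_u$ when given the incoming ones. The probability of $\Pi$ on input $x$ is that of its public coins times $\prod_uf_u(\tau_u,x_u)$. Bayes' rule gives the first claim. Hence $I(x_u;\Pi)=I(x_u;\tau_u)$, which is at most $I(x_u;\tau_u\mid x_{-u})$ by independence.

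The best estimate of $\bar x$ from $\Pi$ is its conditional mean, and conditional variances add. This gives \eqref{eq:mmse}. For the last claim, the likelihood ratio of $\Pi$ under $x$ and $x'$ is a function of $\tau_u$.
\end{proof}

\section{General Privacy Analysis (Theorem~\ref{thm:general})}
\label{app:general}

Fix a coalition $C$, its core $S$ and a user $u\notin C$, who may or may not belong to $S$. Put $s=|S|/n\ge\gamma$. Among the $K$ pairs (recipient, value) drawn by $u$, let $\Sigma$ be the subsequence whose recipients are outsiders, with the original positions forgotten. Let $J$ be its length, and let $Z=K-J$ be the number of values sent to the core. Everything that outsiders receive from $u$ in \textsc{Scatter} is a function of $\Sigma$.

\begin{lemma}[Number of missing shares]\label{lem:hidden}
Condition on $J=j$ and on the recipients in $\Sigma$. If $j<m$, then $Z\ge1$. If $j\ge m$, then $Z=i$ with probability
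\[
(1-\rho s)^{j+1}\binom{j+i}{i}(\rho s)^i,\qquad i\ge0.
\]
In both cases the conditional probability $\kappa_j$ of $Z=0$ is at most $(1-\rho\gamma)^m$.
\end{lemma}

\begin{proof}
Given $(J,Z)$, the recipients in $\Sigma$ are independent and uniform on $\cV\setminus S$. They therefore carry no information on $Z$ beyond $J$. The case $j<m$ follows from $K\ge m$. For $j\ge m$,
\[
\P(J=j,Z=i)=(1-\rho)\rho^{j+i-m}\binom{j+i}{i}(1-s)^js^i .
\]
Normalize using $\sum_{i\ge0}\binom{j+i}{i}y^i=(1-y)^{-j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose $\gamma\in(1/2,1-\beta)$ and $\rho\in(0,1)$, depending only on $\beta$ and $\zeta$, such that
\[
\ell:=\log_2\frac1{1-\rho\gamma}\ge\frac2{2+\zeta}\log_2\frac1\beta .
\]
Set $m=\lceil(b+1+\log_2(1/\eta))/\ell\rceil$. Lemma~\ref{lem:hidden} then gives $\kappa_j\le\eta2^{-b-1}$ for all $j$.

A user sends $\E K=m+\rho/(1-\rho)$ values in expectation and receives as many. The degree is thus at most $2\E K+g(\beta,\gamma)$, as claimed. The output has the law of $\cM(x)$ because $\bigoplus_wh_{w,u}=x_u$. The communication bound follows from Lemma~\ref{lem:mpc}.

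For privacy, condition on $J=j$ and on the recipients in $\Sigma$, whose joint law does not depend on $x_u$. If $Z\ge1$, the values $z_1,\dots,z_j$ in $\Sigma$ are independent and uniform. If $Z=0$, they are uniform subject to having XOR $x_u$. Their density with respect to the uniform law is therefore
\[
1-\kappa_j+\kappa_j2^b\,\one\{z_1\oplus\dots\oplus z_j=x_u\}.
\]
Changing $x_u$ changes this by a factor of at most $1+\kappa_j2^b/(1-\kappa_j)\le1+\eta$. So $D_\infty(\Sigma(x)\|\Sigma(x'))\le\eta$.

Now condition on the choices made in \textsc{Scatter} by all users other than $u$. These have the same law under $x$ and $x'$, and are independent of $\Sigma$ and of the output. The outsiders' inputs $(h_{w,v})_{w\notin S,\,v\in\cV}$ to the computation are then functions of $\Sigma$. By Lemma~\ref{lem:mpc}, the view of $C$ can be sampled from $\Sigma$ and the output without knowing $x_u$. For fixed $x$ these two variables are independent, so their joint divergence of order $\alpha$ is at most $\eta+\eps$.
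\end{proof}

\section{Private Averaging (Theorem~\ref{thm:sum})}
\label{app:sum}

We use three elementary facts. The first parameters of independent $\mathrm{NB}(\cdot,p)$ variables add under summation. The difference of two independent $\mathrm{NB}(1,e^{-1/\sigma})$ variables has law $\mathrm{DLap}(\sigma)$. The difference of two independent $\mathrm{NB}(r,e^{-1/\sigma})$ variables has variance $r/(2\sinh^2(1/(2\sigma)))\le2r\sigma^2$.

\subsection{Utility Analysis}

The scattered values cancel, so $\sum_wa_w=nk\bar x+\nu$ with $\nu=\sum_w\nu_w$. We have $\E\nu^2\le2k^2/(\gamma\eps^2)$. If $|\nu|\le nk$, the sum is recovered exactly from its residue, and the output is within $|\nu|/(nk)$ of $\bar x$. Otherwise, clipping keeps it within $1<|\nu|/(nk)$. This gives the error bound. The degree is at most $2(m+1)+g(\beta,\gamma)$.

\subsection{Privacy Analysis}

Keep the notation of Appendix~\ref{app:general}. Let
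\[
Y=kx_u-(\text{sum of the $Z$ values that $u$ sends to }S),\qquad R=kx_u+\sum_{w\in S}\nu_w .
\]
Condition on the other users' choices in \textsc{Scatter} and on $(\nu_w)_{w\notin S}$. Each $a_w$ with $w\notin S$ is then a function of $(\Sigma,Y)$, including $a_u$ if $u\notin S$. The total $\sum_{w\in\cV}a_w$ is a function of $R$. By Lemma~\ref{lem:mask}, the view of $C$ and all masked values can be sampled from $(\Sigma,Y,R)$ without knowing $x_u$.

For fixed $x$, the variable $R$ is independent of $(\Sigma,Y)$. Since $|S|\ge\gamma n$, its noise is a $\mathrm{DLap}(k/\eps)$ variable plus an independent term. Its privacy loss is thus at most $\eps$. The law of $\Sigma$ does not depend on $x_u$. It remains to bound the loss of $Y$ given $\Sigma$ by $2\eta$.

Put $\sigma=k/\eta\ge1$, and let $\lambda$ be the mass function of $\mathrm{DLap}(\sigma)$. Given $\Sigma$ of length $j$, the mass function of $kx_u-Y$ is
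\[
\kappa_j\one\{\cdot=0\}+\varphi,\qquad\varphi=\sum_{i\ge1}\P(Z=i\mid J=j)\,\lambda^{*i}.
\]
For $|a|\le k$ we have $\lambda(z+a)\le e^\eta\lambda(z)$. This passes to convolutions and mixtures, and so to $\varphi$.

We claim that $\kappa_j\le\eta\,\varphi(0)$. This is clear for $j<m$, so let $j\ge m$. The law $\lambda^{*i}$ is that of a difference of two independent copies of one variable, so it is maximal at $0$ by Cauchy--Schwarz. By Chebyshev's inequality, it gives mass at least $1/2$ to the integers with $|z|<2\sigma\sqrt i$. There are at most $5\sigma\sqrt i$ of them. Hence
\[
\lambda^{*i}(0)\ge\frac1{10\sigma\sqrt i}\ge\frac{2^{-i}}{5\sigma}.
\]
Lemma~\ref{lem:hidden} with $\rho=1/2$ and the choice of $m$ now give
\[
\frac{\varphi(0)}{\kappa_j}\ge\frac1{5\sigma}\sum_{i\ge1}\binom{j+i}i\Big(\frac\gamma4\Big)^i
=\frac{(1-\gamma/4)^{-j-1}-1}{5\sigma}\ge\frac{e^{\gamma m/4}-1}{5\sigma}\ge\frac1\eta ,
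\]
which proves the claim. For every integer $y$, it follows that
\[
\P_x(Y=y\mid\Sigma)\le(1+\eta)\varphi(kx_u-y)\le e^{2\eta}\varphi(kx_u'-y)\le e^{2\eta}\,\P_{x'}(Y=y\mid\Sigma).
\]
This completes the proof of Theorem~\ref{thm:sum}. \qed

\section{General Lower Bounds}
\label{app:lower}

In this section, fix $u$ and the inputs $x_{-u}$. Let $P_a$ be the law of $\tau_u$ when $x_u=a$.

\subsection{Proof of Theorem~\ref{thm:info}}

Let $\pi$ be the law of $x_u$ and let $\bar P=\sum_a\pi(a)P_a$. Expectations are over $a\sim\pi$ and $\tau\sim P_a$. By Lemma~\ref{lem:product}, it suffices to bound $\E\ln(P_a(\tau)/\bar P(\tau))$.

Draw $C$ uniformly among the subsets of $\cV\setminus\{u\}$ of size $t=\lfloor\beta n\rfloor$, independently of the execution. Let $Q_a$ be the law of $\tau_u|_C$ when $x_u=a$. Fix any $a_0\in\cX$ and put $Q=Q_{a_0}$. The privacy bound holds for each value of $C$, and hence for the pair $(C,\tau_u|_C)$. Forgetting $C$ gives
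\begin{equation}\label{eq:Q}
D_\alpha(Q_a\|Q)\le\eps\qquad\text{for all }a.
\end{equation}
A given set of $j\le\zeta n$ peers lies in $C$ with probability $\prod_{i<j}\frac{t-i}{n-1-i}\ge(\beta-\zeta)^j$. When $N(\tau)\subseteq C$, we have $\tau|_C=\tau$. So on $\cL=\{\tau:|N(\tau)|\le\zeta n\}$,
\begin{equation}\label{eq:dom}
Q_a(\tau)\ge p(\tau)P_a(\tau),\qquad p(\tau)=(\beta-\zeta)^{|N(\tau)|}.
\end{equation}
In particular, $Q(\tau)>0$ almost surely on $\cL$.

We use Jensen's inequality in the following form. If $W>0$ on an event $E$ and $\E[\one_EW]\le w$, then
\begin{equation}\label{eq:jensen}
\E[\one_E\ln W]\le\P(E)\ln\frac w{\P(E)}\le\P(E)\ln w+\frac1e .
\end{equation}
For finite $\alpha$, \eqref{eq:Q} and \eqref{eq:dom} give $\E[\one_\cL\,p^\alpha(P_a/Q)^{\alpha-1}]\le e^{(\alpha-1)\eps}$. Apply \eqref{eq:jensen}, divide by $\alpha-1\ge1$ and use $\E|N(\tau)|\le d$. We obtain
\[
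\E\Big[\one_\cL\ln\frac{P_a}Q\Big]\le\eps+\frac\alpha{\alpha-1}\,d\ln\frac1{\beta-\zeta}+\frac1e .
\]
For $\alpha=\infty$, the same bound follows from $P_a/Q\le e^\eps/p$ on $\cL$.

Next, $\E[\one_\cL Q/\bar P]\le1$, so $\E[\one_\cL\ln(Q/\bar P)]\le1/e$. Finally, $P_a/\bar P\le1/\pi(a)$, whose expectation is at most $|\cX|$. Markov's inequality gives $\P(\cL^c)\le d/(\zeta n)$, and so
\[
\E\Big[\one_{\cL^c}\ln\frac{P_a}{\bar P}\Big]\le\frac{d\ln|\cX|}{\zeta n}+\frac1e .
\]
Adding the three bounds proves the theorem, since $3/e<2$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

Take independent uniform inputs. By \eqref{eq:mmse}, some user has $v_u\le n\Err=o(1)$. The grid is fixed, so rounding $\E[x_u\mid\Pi]$ recovers $x_u$ with probability $1-o(1)$. By Fano's inequality, $I(x_u;\Pi)\ge b\ln2-o(1)$. Theorem~\ref{thm:info} with $\zeta=n^{-1/2}$ gives
\[
b\ln2-o(1)\le d\big(\ln(1/\beta)+o(1)\big)+3 .
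\]
The claim follows since $3<5\ln2$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

We use the following consequence of the two-constants theorem \cite[Section 4.3]{ransford}. Let $\Omega\subset\mathbb C$ be a bounded convex open set, $T\subset\Omega$ a closed segment of positive length, and $z_0\in\Omega$. There is $\omega\in(0,1]$ such that every holomorphic $F$ with $|F|\le1$ on $\Omega$ satisfies $|F(z_0)|\le\max_T|F|^\omega$. We take
\[
\Omega=\{z:|z|/2+|1-z|<1\},\qquad T=[\beta/4,\beta/2],\qquad z_0=1 .
\]
The set $\Omega$ contains $(0,1]$, and $\omega$ depends only on $\beta$. We may assume $\eps\le1/16$, since otherwise the theorem holds with $c(\beta)=3$.

Let $\mu=P_a-P_{a'}$, where $a=x_u$ and $a'=x_u'$. Put $f(\tau)=2^{-|N(\tau)|}\operatorname{sign}\mu(\tau)$, and define the polynomial
\[
F(z)=\frac12\sum_\tau\mu(\tau)\sum_{B\subseteq N(\tau)}f(\tau|_B)\,z^{|B|}(1-z)^{|N(\tau)|-|B|}.
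\]
Since $|f(\tau|_B)|\le2^{-|B|}$, the inner sum has modulus at most $(|z|/2+|1-z|)^{|N(\tau)|}$. Thus $|F|\le1$ on $\Omega$. At $z=1$,
\[
F(1)=\frac12\sum_\tau|\mu(\tau)|\,2^{-|N(\tau)|}.
\]

For $z\in T$, let $C$ contain each user other than $u$ independently with probability $z$. Then $2F(z)$ is the difference between the expectations of $f(\tau_u|_C)$ under $a$ and $a'$. For each $C$ with $|C|\le\beta n$, privacy and Pinsker's inequality bound this difference by $\sqrt{2\eps}$. The Chernoff bound gives $\P(|C|>\beta n)\le e^{-\beta n/6}\le\sqrt\eps$. Hence $|F|\le2\sqrt\eps\le\eps^{1/4}$ on $T$, and so $F(1)\le\eps^{\omega/4}$.

Put $j=\frac\omega8\log_2(1/\eps)$, so that $F(1)\le4^{-j}$. Split the transcripts according to whether $|N(\tau)|\le j$, and apply Markov's inequality to the others:
\[
\TV(P_a,P_{a'})\le2^jF(1)+\frac dj\le2^{-j}+\frac dj\le\frac{2d}j .
\]
Lemma~\ref{lem:product} transfers this bound to $\Pi$. \qed

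\section{Optimal Rates (Theorems~\ref{thm:scalar} and~\ref{thm:vector})}
\label{app:rates}

\subsection{From Information to Error}

Consider an $(\alpha,\eps,\beta)$-private protocol of degree at most $d$, with $\alpha\ge2$ and $\eps\le1$. Set
\[
L=\big(4\ln(2/\beta)+6/\beta+6\big)d .
\]
For independent inputs in a finite set $\cX$, Theorem~\ref{thm:info} with $\zeta=\beta/2$ gives $I(x_u;\Pi)\le2d\ln(2/\beta)+\frac{2d}{\beta n}\ln|\cX|+3$. It follows that
\begin{equation}\label{eq:L}
I(x_u;\Pi)\le L\quad\text{if }\ln|\cX|\le n\ln4,\quad\text{or if }\ln|\cX|\le L+n\ln4\text{ and }d\le\beta n/4 .
\end{equation}

\begin{lemma}[Fine quantization]\label{lem:fine}
Let the inputs be independent and uniform on $\cX_k^D$, with $k\ge2e^{L/D}$. If $I(x_u;\Pi)\le L$ for all $u$, then $\Err\ge e^{-2L/D}/(27n)$.
\end{lemma}

\begin{proof}
Let $U$ be independent and uniform on $[-1/2,1/2]^D$. The entropy of $x_u$ given $\Pi$ equals the differential entropy of $kx_u+U$ given $\Pi$. Gaussians maximize entropy for a given second moment, so
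\[
D\ln k-L\le\frac D2\ln\big(2\pi e(k^2v_u+1/12)\big).
\]
Thus $v_u\ge e^{-2L/D}(\frac1{2\pi e}-\frac1{48})\ge e^{-2L/D}/27$. Conclude with \eqref{eq:mmse}.
\end{proof}

\begin{lemma}[Coarse quantization]\label{lem:coarse}
For inputs in $\{0,1\}^D$ with $D\le n$, we have $\Err\ge\frac D{346nL}-\frac1{4n}$.
\end{lemma}

\begin{proof}
For $p\in[1/4,3/4]^D$, let the $x_{u,i}$ be independent Bernoulli variables with means $p_i$. The score of $\Pi$ for the parameter $p$ is $\sum_us_u$, where
\[
s_{u,i}=\frac{\E[x_{u,i}\mid\Pi]-p_i}{p_i(1-p_i)} .
\]
For $u\ne w$, conditional independence (Lemma~\ref{lem:product}) shows that $\E[s_{u,i}s_{w,i}]$ is proportional to the covariance of $x_{u,i}$ and $x_{w,i}$, which is zero. Pinsker's inequality gives $\E s_{u,i}^2\le\frac12(16/3)^2I(x_{u,i};\Pi)$. By independence of the coordinates and \eqref{eq:L}, $\sum_iI(x_{u,i};\Pi)\le I(x_u;\Pi)\le L$. So the Fisher information matrix $\mathcal I(p)$ of $\Pi$ has trace at most $15nL$.

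Draw the $p_i$ independently with density $4\cos^2(2\pi(p_i-1/2))$ on $[1/4,3/4]$. This density vanishes at the endpoints and has Fisher information $16\pi^2$. The law of $\Pi$ is a mixture of finitely many fixed laws, with weights that are positive polynomials in $p$. The van Trees inequality \cite{gill} therefore applies, and states that
\[
\E\|\hat x-p\|^2\ge\frac{D^2}{\E\operatorname{tr}\mathcal I(p)+16\pi^2D}.
\]
The right side is at least $D^2/(173nL)$. On the other hand, $\frac1D\E\|\hat x-p\|^2\le2\Err+\frac2D\E\|\bar x-p\|^2\le2\Err+\frac1{2n}$.
\end{proof}

The last lemma is the usual lower bound for a curator.

\begin{lemma}\label{lem:central}
If $\eps\le1$ and $D\le n\eps$, every $(\infty,\eps)$-RDP estimate of the mean on $\{0,1\}^D$ has $\Err\ge D^2/(512n^2\eps^2)$.
\end{lemma}

\begin{proof}
Suppose first that $r=\lfloor D/(4\eps)\rfloor\ge1$, so that $D/(8\eps)\le r\le n$. Give $r$ users the same uniform $y\in\{0,1\}^D$, and give zero to the others. Group privacy gives $I(y;\hat x)\le r\eps\le D/4$. By Pinsker's inequality, $\E\|y-\E[y\mid\hat x]\|^2\ge D/4-I(y;\hat x)/2\ge D/8$. Thus $\Err\ge r^2/(8n^2)$.

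If $r=0$, then $D\le3$ and $D^2/\eps^2\le16$. Let one coordinate of one user be a uniform bit, and let all else be zero. The posterior variance of that bit is at least $e/(1+e)^2>0.19$. So $\Err\ge1/(16n^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\emph{Upper bound.} Apply Theorem~\ref{thm:sum} with $\gamma=(1-\beta)/2$ and with $(\eps/2,\eps/4)$ in place of $(\eps,\eta)$. The degree is $O(\ln(2k/\eps))$ and the error is at most $16/((1-\beta)n^2\eps^2)$. For real inputs, first round to the nearest point of $\cX_n$. This moves the mean by at most $1/(2n)$, and raises the constant $16$ to at most $(4+1/2)^2<21$. Since $\eps\ge n^{-1/2}$, we have $\ln(2n/\eps)=\Theta(\ln n)$.

\emph{Lower bound.} Take $c(\beta,A)$ large enough that $n\eps^2>8A$ and $\eps\ge n^{-1/2}\ge e^{-\beta n/3}$. Then $\Err<1/(8n)$.

For independent uniform bits, the mean squared error of the best estimate of $x_u$ from $\tau_u$, for fixed $x_{-u}$, is
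\[
\frac12\sum_\tau\frac{P_0(\tau)P_1(\tau)}{P_0(\tau)+P_1(\tau)}\ge\frac{1-\TV(P_0,P_1)}4 .
\]
If all these distances were at most $1/2$, Lemma~\ref{lem:product} would give $\Err\ge1/(8n)$. So one of them exceeds $1/2$, and Theorem~\ref{thm:tv} yields $\ln(1/\eps)=O(d)$.

Next take uniform inputs in $\cX_k$. Since $k\le n$, \eqref{eq:L} applies. By Lemma~\ref{lem:fine}, either $k<2e^L$ or $e^{2L}\ge n\eps^2/(27A)\ge k\eps^2/(27A)$. In both cases,
\[
\ln k\le2L+2\ln(1/\eps)+\ln(27A)=O(d).
\]
Hence $\ln(2k/\eps)=O(d)$. For real inputs, take $k=n$. \qed

\subsection{Proof of Theorem~\ref{thm:vector}}

\emph{Lower bounds.} Put $s=2L/D$. If $D\ge173L$, Lemma~\ref{lem:coarse} and $\psi(s)\le1/s$ give $\Err\ge D/(692nL)\ge\psi(s)/(346n)$.

Otherwise $s>2/173$, so $\psi(s)\le(1+1/s)e^{-s}\le88e^{-s}$. Take $k=\lceil2e^{L/D}\rceil$. Then $\ln|\cX_k^D|\le L+D\ln4$, so \eqref{eq:L} applies. Lemma~\ref{lem:fine} gives $\Err\ge\psi(s)/(27\cdot88\,n)$. This proves (a). Together with Lemma~\ref{lem:central}, it proves the lower bound in (b).

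\emph{Upper bound.} With $\zeta=1$ and $\eta=\eps/2$, the degree in Theorem~\ref{thm:general} is at most $c'(b+\ln(2/\eps))$ for some $c'=c'(\beta)$. If $d\ge4c'\ln(2/\eps)$, we may take $b=\lfloor d/(2c')\rfloor\ge d/(4c')$. Each user encodes its input in at most $b$ bits as follows.

If $b\le D$, public coins assign it an independent uniform set of $b$ coordinates. For each of them it draws a bit with mean $x_{u,i}$. The sum of the bits for coordinate $i$, multiplied by $D/(nb)$, is an unbiased estimate of $\bar x_i$. Its variance is at most $D/(nb)$.

If $b>D$, put $\ell=\lfloor b/D\rfloor$. The user rounds each coordinate without bias to a neighboring point of $\cX_{2^\ell-1}$. Each coordinate of the mean then has variance at most $4^{-\ell}/n\le2^{-b/D}/n$.

In both cases the variance is at most $\frac2n\psi(b\ln2/D)$. Changing one user's encoding moves the estimate by at most $D/n$ in $\ell_1$ norm. Add Laplace noise of scale $4D/(n\eps)$ to each coordinate, and round to the nearest point of $\cX_n^D$. This mechanism is $(\infty,\eps/4)$-RDP in the encodings and has the required error.

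The mechanism has finitely many inputs and outputs, and all its probabilities are positive. A close enough dyadic approximation is therefore $(\infty,\eps/2)$-RDP, has at most twice the error, and is computed by a circuit. Apply Theorem~\ref{thm:general} to it. The guarantee holds for every value of the public coins, all encodings of the other users, and any two encodings of $u$. It is thus preserved when the encodings are random. \qed

\subsection{Proof of Corollary~\ref{cor:rdp}}

For the upper bound, use unbiased rounding with $\ell=\lceil\log_4(2n/D)\rceil$ bits per coordinate. The variance per coordinate is at most $D/(2n^2)$, and the $\ell_2$ sensitivity is $\sqrt D/n$. Gaussian noise of variance $2\alpha D/(n^2\eps)$ per coordinate gives $(\alpha,\eps/4)$-RDP \cite{mironov}. Discretize as above, and apply Theorem~\ref{thm:general} with $b=D\ell$ and $\eta=\eps/2$. The guarantee extends to random encodings by joint convexity of $e^{(\alpha-1)D_\alpha}$.

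For the lower bound, note that $D\ln(2n/D)\le n$, so we may assume $d\le\beta n/4$. Theorem~\ref{thm:vector}(a) gives $\psi(cd/D)\le cAD/n$, where we may take $cA\ge1$. Therefore
\[
\frac{cd}D\ge\ln\Big(1+\frac n{cAD}\Big)\ge\frac1{cA}\ln\Big(1+\frac nD\Big)\ge\frac1{2cA}\ln\frac{2n}D ,
\]
as claimed. \qed

\end{document}
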